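\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spn}{\mathrm{sp}}

\title{Two-stage posterior matching for unifilar channels with feedback: a counterexample and an error-exponent lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burnashev's two-stage scheme attains the reliability function of memoryless channels with feedback and variable-length coding. Anastasopoulos and Wu adapted the scheme to unifilar channels and conjectured that it attains the corresponding straight-line exponent. We show that the answer depends on the posterior threshold at which the second stage begins.
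We construct a strictly positive, ergodic channel with 49 states on which the first stage, driven by any policy that is optimal in the Bellman equation for capacity, never raises a message posterior above a constant $p^*<1$. If the threshold exceeds $p^*$ and the target error probability is small, the scheme runs forever for every number of messages, and the conjecture fails. On a larger channel it fails under every capacity-achieving stationary policy, for all thresholds close enough to one.
In the other direction, consider any strictly positive, strongly connected unifilar channel with reset inputs and capacity $C>0$ nats, and a policy obtained from a suitable solution of the Bellman equation (one always exists). We prove the conjectured exponent for all thresholds below $C/(2|\cS||\cX|)$, where $\cS$ and $\cX$ are the state and input alphabets. If distinct inputs have distinct output laws in each state, we prove it for every fixed threshold.
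\end{abstract}

\section{Introduction}
\label{sec:intro}

Sequential transmission over discrete memoryless channels (DMCs) with noiseless feedback is well understood. Horstein's scheme~\cite{Ho63} and its generalization by Shayevitz and Feder~\cite{ShFe11} match the posterior of the message to a capacity-achieving input distribution. Burnashev~\cite{Bu76} applied a randomized rule of this kind to a finite message set, and switched to a binary hypothesis test once one message had become likely. He obtained the optimal error exponent $C_1(1-\overline{R}/C)$, where $\overline{R}$ is the average rate, $C$ the capacity and $C_1$ the largest divergence between two output laws. Yamamoto and Itoh~\cite{YaIt79} reached the same exponent starting from an unspecified block code. Later work gave deterministic matching rules and sharper bounds on the decoding time~\cite{NaJaWi15,YaPaAnWe22,Ya26}.

Less is known when the channel has memory. The feedback capacity of a strongly connected unifilar channel is the average reward of a Markov decision process (MDP) whose state is the receiver's belief on the channel state~\cite{PeCuVaWe08}. Matching schemes based on this description appear in~\cite{An12,SaHuPe20}. The variable-length exponent was found in~\cite{CoYuTa09} for states observed at both terminals, and upper bounds for hidden states are given in~\cite{AnWu17b,HeAnPr22}. The work closest to ours is that of Anastasopoulos and Wu~\cite{AnWu17}. They extended Burnashev's scheme to unifilar channels and conjectured, with support from simulations, that it attains their upper bound $\tilde{C}_1(1-\overline{R}/C)$. They also identified the obstacle to a proof: the scheme conditions its state belief on the common randomness, so this belief does not follow the Markov chain for which the input policy was optimized. They showed that the two beliefs have nearly the same one-step dynamics while all message posteriors are small.

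In this work we show that the obstacle is real, and we give two conditions under which it is harmless. The scheme enters its second stage when some message posterior reaches a threshold $p_0$, and the analysis in~\cite{AnWu17} takes $p_0$ close to one. We construct channels, satisfying the assumptions made there, on which the conjecture is false for all such thresholds (Theorem~\ref{thm:stall}). Once one message is likely, the optimal policy spends one channel use storing a fresh random bit in the channel state before it signals. The receiver can compute the bit that the likely message stores, so the policy postpones signaling again, and it does so forever. On a 49-state channel this produces an error floor under every Bellman-optimal policy. On a larger channel it does so under every capacity-achieving stationary policy, with no continuity assumption. Neither statement depends on the matching rule.

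We then prove the conjectured bound for Bellman-optimal policies on strictly positive, strongly connected channels with reset inputs (Theorem~\ref{thm:main}). It holds when $p_0<C/(2|\cS||\cX|)$, and for every fixed $p_0$ when no state has two inputs with the same output law. Thus the scheme is repaired by starting the test early, while the candidate message is still unlikely.

Our analysis differs from that of~\cite{AnWu17} in that it never compares the long-run behavior of the two beliefs. We correct the message entropy by a solution of the Bellman equation and bound the cost of the common randomness one step at a time. No ergodicity assumption on the belief is needed, nor any assumption on the drift under a wrong candidate.

Section~\ref{sec:model} introduces the channel and the two MDPs, and Section~\ref{sec:transmission} recalls the scheme. The lower bound on the exponent is derived in Section~\ref{sec:analysis}, and the counterexamples are in Section~\ref{sec:example}. Section~\ref{sec:conclusions} concludes. Proofs are given in the appendices.

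\section{Channel Model and preliminaries}
\label{sec:model}

A unifilar channel has finite input, output and state alphabets $\cX,\cY,\cS$. At time $t$ the output $Y_t$ is drawn from $Q(\cdot|X_t,S_t)$, and the state moves to $S_{t+1}=g(S_t,X_t,Y_t)$. Both terminals know $S_1$. We refer to $Q(\cdot|x,s)$ as the \emph{row} of $(s,x)$. Logarithms are natural, $H$ denotes entropy, and $\delta_s$ is the point mass at $s$. We call the channel \emph{admissible} if
\begin{itemize}
\item $Q_{\min}=\min_{y,x,s}Q(y|x,s)>0$;
\item it is strongly connected, i.e., any state can be taken to any other by some sequence of input--output pairs;
\item every state $s$ has a \emph{reset input} $X^*(s)$ with $g(s,X^*(s),y)=g'(y)$ for all $y$, where $g'$ does not depend on $s$;
\item its feedback capacity $C$ is positive.
\end{itemize}
Reset inputs are the structural assumption under which the conjecture of~\cite{AnWu17} is stated. We write $C_2=\log(1/Q_{\min})$.

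For $m\in\cP(\cS\times\cX)$, let $I(m)=I(S,X;Y)$ with $(S,X)\sim m$, and let
\begin{equation}
m_y(s')=\sum_{s,x}m(s,x)Q(y|x,s)1_{\{g(s,x,y)=s'\}}
\end{equation}
be the unnormalized belief on the next state after output $y$. We extend $I$, and any function $h$ on $\cP(\cS)$, to nonnegative vectors by homogeneity of degree one. Define
\begin{equation}
F_h(m)=I(m)+\sum_y h(m_y),\qquad (\cT h)(b)=\max_{P}F_h(b\otimes P),
\end{equation}
where $(b\otimes P)(s,x)=b(s)P(x|s)$. By~\cite{PeCuVaWe08}, the feedback capacity of a strongly connected unifilar channel is $C=\lim_{N}N^{-1}(\cT^N0)(\delta_{S_1})$.

\begin{lemma}\label{lemma:bellman}
For an admissible channel there is a continuous function $h$ on $\cP(\cS)$ such that $h$ and $H-h$ are concave and
\begin{equation}\label{eq:bellman}
C+h(b)=\max_P F_h(b\otimes P)\qquad\text{for all } b\in\cP(\cS).
\end{equation}
For any such $h$, both $F_h$ and $H-F_h$ are concave on $\cP(\cS\times\cX)$.
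\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof:bellman}.
\end{IEEEproof}

We write $\spn(h)=\max h-\min h$. A \emph{policy} is a family $P(x|s,b)$. It defines a Markov chain $\{B_t\}$ of beliefs, which moves from $b$ to the normalization of $(b\otimes P(\cdot|\cdot,b))_y$ with probability equal to the mass of that vector. A policy is a \emph{maximizer} if this chain has a stationary law under which the mean of $I$ equals $C$. This is what~\cite{AnWu17} requires of the policy. A \emph{Bellman policy} attains the maximum in~\eqref{eq:bellman} at every $b$, for some $h$ as in Lemma~\ref{lemma:bellman}.

The second MDP, introduced in~\cite{AnWu17b}, is finite. Its state is a pair $(s^0,s^1)$, its action is a pair $(x^0,x^1)$, and its reward is $D(Q(\cdot|x^0,s^0)\|Q(\cdot|x^1,s^1))$. Both coordinates are updated through $g$ with the same output, drawn from $Q(\cdot|x^0,s^0)$. The constant $\tilde{C}_1$ is the optimal average reward, maximized over the initial pair. We fix a deterministic stationary policy $(X^0,X^1)$ that is average-optimal from every pair; every finite MDP has one~\cite[Ch.~9]{Pu94}.

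\section{Transmission scheme}
\label{sec:transmission}

We recall the scheme of~\cite{AnWu17}. The message $W$ is uniform on $[M]$, with $M=2^K$. The terminals share independent uniform variables $V_t=(V^s_t)_{s\in\cS}$, and $\cF_t=\sigma(Y^t,V^t)$. The input is a function of $(W,Y^{t-1},V^t)$, so the receiver knows the state $S^i_t$ and the input $X^i_t$ that would result from each message $i$. Put
\begin{equation}
\Pi_t(i)=P(W=i|\cF_t),\qquad \Pi^*_t=\max_i\Pi_t(i),\qquad \hat{B}_{t-1}=\sum_i\Pi_{t-1}(i)\delta_{S^i_t}.
\end{equation}

\subsection{First stage}

For each occupied state $s$, the messages with $S^i_t=s$ partition $[0,1]$ into intervals of lengths $\Pi_{t-1}(i)/\hat{B}_{t-1}(s)$. The inputs partition $[0,1]$ into intervals of lengths $P(x|s,\hat{B}_{t-1})$. Message $i$ sends $x$ with probability equal to the fraction of its interval that lies in the interval of $x$. The choice is made by any prescribed function of $V^s_t$.

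\subsection{Second stage}

We use the version that is called the alternative second stage in~\cite{AnWu17}, since the conjecture refers to it. When $\Pi^*_t\geq p_0$, a most likely message becomes the \emph{candidate} and an \emph{episode} begins. In its first step every message sends its reset input, after which all messages are in the same state. From then on the candidate is in a state $S^0_t$ and sends $X^0(S^0_t,S^1_t)$, while all other messages are in a state $S^1_t$ and send $X^1(S^0_t,S^1_t)$. The candidate is kept until its posterior falls below $p_0$. The scheme then returns to the first stage, or begins a new episode at once if another message has posterior at least $p_0$.

The receiver stops when $\Pi^*_t$ first exceeds $1-P_e$, so the error probability is at most $P_e$. For the analysis the encoder is left running. The decoding time is then at most
\begin{equation}
T=\min\{t:\Pi_t(W)>1-P_e\},
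\end{equation}
and we set $\overline{R}=\log M/\EE[T]$. Conjecture~1 of~\cite{AnWu17} asserts that
\begin{equation}\label{eq:conjecture}
-\frac{\log P_e}{\EE[T]}\geq\tilde{C}_1\Big(1-\frac{\overline{R}}{C}\Big)-o(1)\qquad\text{as }K\to\infty .
\end{equation}

\section{Error analysis}
\label{sec:analysis}

In this section the channel is admissible, the first stage uses a Bellman policy, $p_0\in(0,1)$ is fixed, $P_e\leq1/2$, and $K$ is large. Constants may depend on the channel, the policies and $p_0$, but not on $K$ or $P_e$. We consider two conditions:
\begin{itemize}
\item[(A)] $p_0<C/(2|\cS||\cX|)$;
\item[(B)] $Q(\cdot|x,s)\neq Q(\cdot|x',s)$ for every $s$ and all $x\neq x'$.
\end{itemize}
Condition (B) holds for Lebesgue-almost every kernel $Q$.

Let $\iota_t=\EE[H(\Pi_{t-1})-H(\Pi_t)|\cF_{t-1}]\geq0$ be the information gained at time $t$, and let $d_t=h(\hat{B}_t)-h(\hat{B}_{t-1})$. The first lemma bounds the loss caused by the common randomness.

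\begin{lemma}\label{lemma:drift}
At every first-stage step,
\begin{equation}\label{eq:drift}
\iota_t+\EE[d_t|\cF_{t-1}]\geq C-2|\cS||\cX|\,\Pi^*_{t-1}.
\end{equation}
Under (A) or (B) there are constants $a,c>0$ such that, at every first-stage step,
\begin{equation}\label{eq:drift2}
a\,\iota_t+\EE[d_t|\cF_{t-1}]\geq c.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof:drift}.
\end{IEEEproof}

The loss in~\eqref{eq:drift} matters only when some message has a noticeable posterior. A strong-converse argument shows that this is unlikely until almost all of the message has been sent.

\begin{lemma}\label{lemma:early}
There is a deterministic time $t_0$ with $0\leq\frac{\log M}{C}-t_0=O(K^{2/3}\log K)$ and $\EE[\Pi^*_{t_0}]\leq K^{-2}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof:early}.
\end{IEEEproof}

With a low threshold, most candidates are wrong. The next lemma shows that rejecting them takes bounded time in total.

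\begin{lemma}\label{lemma:second}
The expected number of episodes is $O(1)$. The expected number of second-stage steps up to time $T$ is at most $\log(1/P_e)/\tilde{C}_1+O(1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof:second}.
\end{IEEEproof}

Together these give the lower bound on the exponent.

\begin{theorem}\label{thm:main}
Consider an admissible channel, a Bellman policy and a fixed threshold $p_0\in(0,1)$, and assume (A) or (B). Then, as $K\to\infty$ and uniformly in $P_e\in(0,1/2]$,
\begin{equation}\label{eq:main}
\EE[T]\leq\frac{\log M}{C}+\frac{\log(1/P_e)}{\tilde{C}_1}+O(K^{2/3}\log K).
\end{equation}
In particular,~\eqref{eq:conjecture} holds with a remainder $O(K^{-1/3}\log K)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:main}.
\end{IEEEproof}

This exponent meets the upper bound $\tilde{C}_1(1-\overline{R}/C)$ given for arbitrary schemes in~\cite[Theorem~1 and (34)]{AnWu17b}.

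\section{Counterexamples}
\label{sec:example}

We now show that Theorem~\ref{thm:main} is false if both (A) and (B) are dropped.

\subsection{The register channel}

There are 24 \emph{unlocked} states $z=(j,a,a',\lambda)$, consisting of a clock $j\in\mathbb{Z}_3=\{0,1,2\}$, a new bit $a\in\{\pm1\}$, an old bit $a'\in\{\pm1\}$ and a gain $\lambda\in\{1,9\}$. Each has a \emph{locked} copy $\bar z$, and there is one \emph{blank} state $\bot$. We fix an unlocked state $s_*$ and take $S_1=s_*$. The six inputs are the four \emph{writes} $(\alpha,\lambda')\in\{\pm1\}\times\{1,9\}$, \emph{lock} and \emph{reset}.

Let $e_0,\ldots,e_3$ be the standard basis of $\mathbb{R}^4$. Each state $s$ carries a signal $\psi(s)\in\mathbb{R}^4$. It is zero unless $s$ is locked, and
\begin{equation}\label{eq:signal}
\psi(\bar z)=5a\,e_j+\lambda a'\,e_{j-1}+(10-\lambda)a\,e_3,
\end{equation}
with $j-1$ taken modulo 3. Note that $|\psi(\bar z)|^2=107$. The output is either a \emph{pause} or one of eight \emph{readouts} $(l,\sigma)\in\{0,1,2,3\}\times\{\pm1\}$, with
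\begin{equation}
Q(\text{pause}|x,s)=\beta=\frac{15}{16},\qquad Q(l,\sigma|x,s)=\frac{q}{8}\big(1+\theta\sigma\psi_l(s)\big).
\end{equation}
Here $q=1/16$, and $\theta\in(0,1/18]$ is a small rational number. After a readout the next state is $s_*$. After a pause it is given by Table~\ref{t:g}.

\begin{table}[h]
\centering
\caption{State update of the register channel after a pause}
\label{t:g}
\begin{tabular}{|c|c|c|c|}
\hline
State & write $(\alpha,\lambda')$ & lock & reset\\
\hline
$z=(j,a,a',\lambda)$ & $(j+1,\alpha,a,\lambda')$ & $\bar z$ & $\bot$\\
\hline
$\bar z$ & $\bar z$ & $\bar z$ & $\bot$\\
\hline
$\bot$ & $\bot$ & $\bot$ & $\bot$\\
\hline
\end{tabular}
\end{table}

\subsection{The extended register channel}

A maximizer is unconstrained at beliefs that its own chain $\{B_t\}$ never visits, so one might hope to choose it well at those beliefs. The second channel removes this freedom by forcing the chain to visit all the relevant beliefs.

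Fix an even integer $k$ with $\frac13\log k-\log3>32\log6$. Add a set $\Gamma$ of 24 \emph{mixing} states, on which $\psi=0$, and fix $\gamma_0\in\Gamma$. The inputs are $1,\ldots,k$ and reset. On the 49 original states, inputs $1,\ldots,4$ are the writes and $5,\ldots,k$ all act as lock. The output is $(Y',U,\xi,f)$, whose components are independent given $(s,x)$:
\begin{itemize}
\item $Y'$ is a pause or a readout as above, now with $q=1/16-\eta$, or a new symbol $\diamond$ of probability $\eta$. Here $\eta\in(0,1/32]$ is a small rational number.
\item $f$ is uniform over all maps $\Gamma\times[k]\to\cS$.
\item If $(s,x)\in\Gamma\times[k]$, the array $\xi\in\{1,2\}^{\Gamma\times[k]}$ has probability proportional to its entry $\xi(s,x)$. The symbol $U$ is $0$, or $x$, or a uniform element of $[k]$, with probability $1/3$ each.
\item For all other $(s,x)$, the array $\xi$ is uniform. The symbol $U$ is $0$ with probability $1/3$, and otherwise uniform on $[k]$.
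\end{itemize}
If $Y'$ is a readout, the next state is $s_*$. Otherwise reset leads to $\bot$, and the other inputs act as follows. After $\diamond$, locked states move to $\gamma_0$ and all other states move to $\bot$. After a pause, the original states follow Table~\ref{t:g} and $s\in\Gamma$ moves to $f(s,x)$.

\subsection{Stalling of the first stage}

We choose $\theta$ small enough, and then $\eta$ small enough in terms of $\theta$. Call a belief \emph{$\delta$-concentrated} if it is supported on unlocked states with a common clock and gives mass at least $1-\delta$ to one of them.

\begin{lemma}\label{lemma:wait}
There is $\delta\in(0,1/2)$ such that the following holds on both channels. At a $\delta$-concentrated belief, every action attaining the maximum in~\eqref{eq:bellman} sends a write with probability one. If two pauses follow and the next two actions also attain the maximum, then with probability one the second input is lock and the third is not reset.
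\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof:wait}.
\end{IEEEproof}

The reason can be read from~\eqref{eq:signal}. Locking the likely state would spend weight 5 on a bit that the receiver already knows. It is better to write a fresh bit first and lower the weight of the known bit to 1. The unlikely states that hold the opposite bit also prefer to write, because they can then raise its weight to 9. So every state waits one step and plans to lock in the next. In the actual scheme, however, the likely message occupies a single known state after the write, and the belief is concentrated again.

\begin{lemma}\label{lemma:rational}
On the extended register channel, every maximizer attains the maximum in~\eqref{eq:bellman} at every rational belief supported on unlocked states.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof:rational}.
\end{IEEEproof}

We say that an encoder, with $X_t$ a function of $(W,Y^{t-1},V^t)$, \emph{obeys} a policy if $P(X^i_t|S^i_t,\hat{B}_{t-1})>0$ almost surely for all $i$ and $t$. The first stage of Section~\ref{sec:transmission}, run forever, obeys its policy. So does any other deterministic or randomized rule for dividing the messages among the inputs that the policy uses.

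Following~\cite{AnWu17}, let $\tilde{C}_1^*$ be the long-run average of the reversed divergence $D(Q(\cdot|x^1,s^1)\|Q(\cdot|x^0,s^0))$ under $(X^0,X^1)$. The analysis there assumes that it exceeds the capacity.

\begin{theorem}\label{thm:stall}
Both channels are admissible and satisfy $\tilde{C}_1^*>C$. On both, $\{B_t\}$ is uniformly ergodic under every policy, and every Bellman policy is a maximizer. Moreover:
\begin{itemize}
\item[(a)] On the register channel there is $p^*<1$ such that, for every $M\geq2$ and every encoder obeying a Bellman policy, $\sup_t\Pi^*_t\leq p^*$ almost surely.
\item[(b)] On the extended register channel, for every $\epsilon\in(0,1)$ there is $p_\epsilon<1$ such that, for every $M\geq2$ and every encoder obeying a maximizer, $P(\sup_t\Pi^*_t\leq p_\epsilon)\geq1-\epsilon$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:stall}.
\end{IEEEproof}

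These encoders therefore have an error floor. Under any stopping and decoding rule, the error probability is at least $1-p^*$ in case (a), and at least $(1-\epsilon)(1-p_\epsilon)$ in case (b).

Now let $p_0$ and $1-P_e$ exceed $p^*$ (respectively $p_\epsilon$). With probability one (respectively at least $1-\epsilon$), the two-stage scheme never enters its second stage and never stops. Hence $\EE[T]=\infty$ and $\overline{R}=0$ for every $K$. The left side of~\eqref{eq:conjecture} is zero and the right side tends to $\tilde{C}_1>0$, so the conjecture is false for these thresholds. The second stage plays no role, so the other two-stage scheme of~\cite{AnWu17} and its one-stage scheme stall in the same way.

\section{Conclusions}
\label{sec:conclusions}

On a unifilar channel, a capacity-achieving input policy may stop sending information as soon as one message is likely. As a result the conjecture of~\cite{AnWu17} is false in general for thresholds near one, and no other maximizer or matching rule repairs it. For Bellman policies on admissible channels it is true when the threshold is below $C/(2|\cS||\cX|)$, and for every fixed threshold under condition (B). We have not determined the largest threshold that works on a given channel, or whether some fixed threshold works on all admissible channels.

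\clearpage
\appendices

\section{Proof of Lemma~\ref{lemma:bellman}}
\label{proof:bellman}

We use the standard vanishing-discount method~\cite{ArBoFeGhMa93}. Let $\cK$ be the class of continuous $h$ for which $h$ and $H-h$ are concave. It contains $0$ and is closed under uniform limits, addition of constants, and multiplication by $\alpha\in[0,1]$.

Let $h\in\cK$. Then $F_h$ is concave, because $I$ and the homogeneous extension of $h$ are concave. Let $S'=g(S,X,Y)$ and let $B'$ be the law of $S'$ given $Y$. Then
\begin{equation}
H(m)-F_h(m)=H(S,X|Y)-\EE[h(B')]=H(S,X|Y,S')+\EE[(H-h)(B')].
\end{equation}
Both terms on the right are concave in $m$. This proves the last claim of the lemma.

The function $\cT h$ is continuous. It is concave, being the maximum of a concave function over the $m$ with a given marginal. Moreover,
\begin{equation}
H(b)-(\cT h)(b)=\min_P\Big[(H-F_h)(b\otimes P)-\sum_sb(s)H(P(\cdot|s))\Big]
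\end{equation}
is a minimum of concave functions of $b$. Hence $\cT$ preserves $\cK$. For $\alpha\in(0,1)$, the contraction $h\mapsto\cT(\alpha h)$ therefore has a fixed point $h_\alpha\in\cK$, with $0\leq h_\alpha\leq\log|\cY|/(1-\alpha)$.

Let $s^\circ$ maximize $h_\alpha(\delta_s)$. Deterministic inputs keep the belief at a point mass. Choosing them along shortest paths, we reach $s^\circ$ from any $s$ at a time $\tau$ with $\EE[\tau]\leq|\cS|Q_{\min}^{-|\cS|}$. Thus
\begin{equation}
h_\alpha(\delta_s)\geq\EE[\alpha^\tau]\,h_\alpha(\delta_{s^\circ})\geq h_\alpha(\delta_{s^\circ})-\EE[\tau]\log|\cY|.
\end{equation}
Every $h\in\cK$ satisfies $0\leq h(b)-\sum_sb(s)h(\delta_s)\leq\log|\cS|$. So $\spn(h_\alpha)\leq A$ for some $A$ independent of $\alpha$.

Every $h\in\cK$ also satisfies
\begin{equation}
0\leq h((1-u)b+ub')-(1-u)h(b)-uh(b')\leq H(u,1-u).
\end{equation}
Two beliefs at total variation distance $u$ can be written as $(1-u)b+ub'$ and $(1-u)b+ub''$. Their values under $h_\alpha$ thus differ by at most $Au+H(u,1-u)$. By the Arzel\`a--Ascoli theorem, along some sequence $\alpha\to1$ the functions $h_\alpha-h_\alpha(\delta_{S_1})$ converge uniformly to some $h\in\cK$, and $(1-\alpha)h_\alpha(\delta_{S_1})$ converges to some $C'$. Passing to the limit gives $\cT h=h+C'$. Iteration gives $|\cT^N0-NC'|\leq\spn(h)$, so $C'=C$.

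\section{Proof of Lemma~\ref{lemma:drift}}
\label{proof:drift}

Condition on $\cF_{t-1}$ and omit time indices. Let
\begin{equation}
m=\hat{B}\otimes P(\cdot|\cdot,\hat{B}),\qquad \hat m=\sum_i\Pi(i)\delta_{(S^i,X^i)}.
\end{equation}
The vector $\hat m$ depends on $V_t$, and the matching rule gives $\EE[\hat m]=m$. Given $V_t$, it is the law of the state and input. Therefore, by~\eqref{eq:bellman},
\begin{equation}\label{eq:identity}
\iota_t=\EE[I(\hat m)],\qquad \iota_t+\EE[d_t]=C+\EE[F_h(\hat m)]-F_h(m).
\end{equation}
Since $H-F_h$ is concave and divergence is bounded by $\chi^2$-divergence,
\begin{equation}
F_h(m)-\EE[F_h(\hat m)]\leq H(m)-\EE[H(\hat m)]=\EE[D(\hat m\|m)]\leq\sum_{m(s,x)>0}\frac{\Var(\hat m(s,x))}{m(s,x)}.
\end{equation}
In state $s$, at most two message intervals lie partly inside and partly outside the interval of $x$. So $\hat m(s,x)$ is a nonnegative constant plus a variable $Z\in[0,2\Pi^*]$ with $\EE[Z]\leq m(s,x)$. Its variance is at most $\EE[Z^2]\leq2\Pi^*m(s,x)$. This proves~\eqref{eq:drift}. Since $\Pi^*<p_0$ in the first stage, it also proves~\eqref{eq:drift2} under (A).

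Now assume (B). Put $u_i=1-\max_xP(X^i=x)$ and $Q_i=Q(\cdot|X^i,S^i)$. By the triangle inequality,
\begin{equation}
\EE\|\hat m-m\|_1\leq2\sum_i\Pi(i)\Big(1-\sum_xP(X^i=x)^2\Big)\leq4\sum_i\Pi(i)u_i .
\end{equation}
We claim that $P(Q_i\neq Q_j)\geq u_i$ for $j\neq i$. If $S^i\neq S^j$, then $X^i$ and $X^j$ are independent, and given $X^j$ at most one value of $X^i$ gives $Q_i=Q_j$. If $S^i=S^j$, then $Q_i=Q_j$ requires $X^i=X^j$, and at most one input interval overlaps both message intervals. The claim follows in both cases.

Let $\rho$ be the least $\ell_1$ distance between distinct rows. Pinsker's inequality and the triangle inequality give $I(\hat m)\geq\frac18\sum_{i,j}\Pi(i)\Pi(j)\|Q_i-Q_j\|_1^2$. Hence
\begin{equation}\label{eq:visible}
\iota_t\geq\frac{\rho^2(1-p_0)}{8}\sum_i\Pi(i)u_i\geq\frac{\rho^2(1-p_0)}{32}\,\EE\|\hat m-m\|_1 .
\end{equation}
The function $F_h$ is bounded and uniformly continuous. So there is a constant $A$ with $F_h(m')\geq F_h(m'')-C/2-A\|m'-m''\|_1$ for all distributions $m',m''$. Together with~\eqref{eq:identity} and~\eqref{eq:visible}, this gives~\eqref{eq:drift2} with $c=C/2$.

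\section{Proof of Lemma~\ref{lemma:early}}
\label{proof:early}

A \emph{strategy} $\zeta$ of length $N$ consists of an initial state and a deterministic rule for choosing $N$ inputs from past outputs. Let $P_\zeta$ be its output law. For a random strategy, let $m_t$ and $b_{t-1}$ be the laws of $(S_t,X_t)$ and $S_t$ given $Y^{t-1}$. By~\eqref{eq:bellman},
\begin{equation}
I(\zeta;Y^N)=\sum_{t=1}^N\EE[I(m_t)]\leq\sum_{t=1}^N\EE[C+h(b_{t-1})-h(b_t)]\leq NC+\spn(h).
\end{equation}
Let $P^*$ be the capacity-achieving output law of the finite DMC $\zeta\mapsto P_\zeta$. The divergence of each $P_\zeta$ from $P^*$ is at most the capacity of that DMC~\cite[Theorem~4.5.1]{Ga68}, hence at most $NC+\spn(h)$. Also $|\log(P_\zeta/P^*)|\leq NC_2$, since $P^*$ is a mixture of the $P_\zeta$.

Take
\begin{equation}
N=\lceil K^{1/3}\rceil,\qquad u=K^{2/3}\log K,\qquad n=\Big\lfloor\frac{\log M-2u}{NC+\spn(h)}\Big\rfloor,\qquad t_0=nN.
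\end{equation}
Then $0\leq\log M/C-t_0=O(u)$. Condition on all the common randomness. Given $W$ and the earlier outputs, the encoder follows some strategy in each block of $N$ steps. Thus
\begin{equation}
Z=\log\frac{P(Y^{t_0}|W)}{(P^*)^{\otimes n}(Y^{t_0})}
\end{equation}
is a sum of $n$ terms in $[-NC_2,NC_2]$, each with conditional mean at most $NC+\spn(h)$. By the Azuma--Hoeffding inequality,
\begin{equation}
P(Z>\log M-u)\leq\exp\Big(-\frac{u^2}{2nN^2C_2^2}\Big)=e^{-\Omega(\log^2K)}.
\end{equation}
As in the usual information-spectrum converse~\cite{VeHa94}, any decoder $\hat W$ satisfies
\begin{equation}
P(\hat W=W,\ Z\leq\log M-u)\leq\sum_{y^{t_0}}e^{-u}(P^*)^{\otimes n}(y^{t_0})=e^{-u}.
\end{equation}
The lemma follows because $\EE[\Pi^*_{t_0}]$ is the success probability of the maximum a posteriori decoder.

\section{Proof of Lemma~\ref{lemma:second}}
\label{proof:second}

\emph{The optimal average reward is $\tilde{C}_1$ from every pair.}
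For a nonempty output word $u$, let $\cR(u)$ be the set of states in which the channel can end when the outputs are $u$ and the first input is a reset. This set does not depend on the starting state, and $\cR(wu)\supseteq\cR(u)$ for every word $w$. Choose $u$ with $|\cR(u)|$ maximal, so that $\cR(wu)=\cR(u)$ for all $w$. By strong connectivity every state lies in some $\cR(w)$. Hence, from any state and under any inputs, the outputs $u$ lead into $\cR(u)$.

Under any policy the word $u$ appears after a time of bounded mean, and the pair then lies in $\cR(u)^2$. So the value $\tilde{C}_1$ is attained at some pair in $\cR(u)^2$. From any other pair, two fixed input sequences lead to this one with probability at least $Q_{\min}^{|u|}$. Repeating them until they succeed proves the claim.

We also have $\tilde{C}_1\geq C>0$. Indeed, $(\cT^N0)(\delta_{S_1})=I(\zeta;Y^N)$ for a suitable random strategy. By convexity this is at most $\max_{\zeta,\zeta'}D(P_\zeta\|P_{\zeta'})$, which is at most the best $N$-step total reward of the pair MDP.

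\emph{Drift within an episode.}
Let $\Lambda_t$ be the posterior log-odds of the candidate, and $\ell_0=\log\frac{p_0}{1-p_0}$. The increments of $\Lambda_t$ are at most $C_2$ in absolute value. Assume $M>1/p_0$. One step before an episode begins, its candidate has posterior at most $\max\{p_0,1-p_0\}$. So every episode begins with $\ell_0\leq\Lambda\leq|\ell_0|+C_2$.

After the reset step, the pair $(S^0_t,S^1_t)$ is a finite Markov chain, both when the candidate is correct and when it is wrong. The two chains have the same transition graph, because $Q>0$. Since the average reward is positive from every pair, every recurrent class contains a pair whose two rows differ. So the reversed divergence has a positive average on every recurrent class of the second chain. The Poisson equations of the two chains~\cite[Ch.~8]{Pu94} now give functions $f_0,f_1$ on $\cS^2$ and a constant $c>0$ such that, during the episode,
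\begin{align}
&\Lambda_t+f_0(S^0_{t+1},S^1_{t+1})-\tilde{C}_1t &&\text{is a martingale if the candidate is correct,}\label{eq:m0}\\
&\Lambda_t+f_1(S^0_{t+1},S^1_{t+1})+ct &&\text{is a supermartingale if it is wrong.}\label{eq:m1}
\end{align}

\emph{Number of episodes.}
In the reset step some output does not decrease $\Lambda$. After it, some word of length less than $|\cS|^2$ leads through pairs with equal rows, where $\Lambda$ does not change, to a pair with different rows. One more output then increases $\Lambda$ by at least a fixed positive amount. So, with conditional probability at least $Q_{\min}^{|\cS|^2+1}$, the candidate's posterior reaches a fixed level $p_1>p_0$ before the episode ends.

One minus this posterior is a nonnegative $\cF_t$-martingale. By the maximal inequality, the episode then lasts forever with probability at least $1-\frac{1-p_1}{1-p_0}$. The number of episodes is therefore dominated by a geometric random variable of bounded mean.

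\emph{Length of episodes.}
We have $\Lambda_t\geq\ell_0-C_2$ throughout an episode. Optional stopping in~\eqref{eq:m1} shows that an episode with a wrong candidate has conditional expected length $O(1)$.

Consider an episode with the correct candidate that begins before $T$, and cut it at $T$. Up to its end $\Lambda_t$ is bounded, so by~\eqref{eq:m0} its conditional expected length is at most $\EE[\Lambda_{\mathrm{end}}]/\tilde{C}_1+O(1)$. Here $\Lambda_{\mathrm{end}}\leq\log(1/P_e)+C_2$ if the episode is cut at $T$, and $\Lambda_{\mathrm{end}}<\ell_0$ otherwise. At most one episode is cut at $T$. Summing over the episodes completes the proof.

\section{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $\chi_t$ be the indicator that step $t$ belongs to the first stage; it is $\cF_{t-1}$-measurable. The terms $d_t$ telescope over each run of first-stage steps. By Lemma~\ref{lemma:second}, $\EE[\sum_t\chi_td_t]=O(1)$, uniformly over finite intervals of summation.

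The process $\Pi^*_t$ is a submartingale. By Lemma~\ref{lemma:early}, for $t\leq t_0$ we have $\EE[\Pi^*_{t-1}]\leq K^{-2}$, and hence $P(\chi_t=0)\leq K^{-2}/p_0$. Multiply~\eqref{eq:drift} by $\chi_t$, sum over $t\leq t_0$, and use $\iota_t\geq0$. This gives
\begin{equation}
\log M-\EE[H(\Pi_{t_0})]\geq\EE\Big[\sum_{t\leq t_0}\chi_t\iota_t\Big]\geq Ct_0-O(1).
\end{equation}
Thus $\EE[H(\Pi_{t_0})]=O(K^{2/3}\log K)$. Summing~\eqref{eq:drift2} in the same way over $t_0<t\leq n$ and letting $n\to\infty$ gives
\begin{equation}
c\,\EE\Big[\sum_{t>t_0}\chi_t\Big]\leq a\,\EE[H(\Pi_{t_0})]+O(1)=O(K^{2/3}\log K).
\end{equation}
So the expected number of first-stage steps is at most $\log M/C+O(K^{2/3}\log K)$. Adding the bound of Lemma~\ref{lemma:second} proves~\eqref{eq:main}.

The log-odds of the true message start at $-\log(M-1)$ and rise by at most $C_2$ per step, so $T\geq\log(M-1)/C_2$. Multiplying~\eqref{eq:main} by $\tilde{C}_1/\EE[T]$ now gives~\eqref{eq:conjecture} with the stated remainder.

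\section{Proof of Lemma~\ref{lemma:wait}}
\label{proof:wait}

\emph{The Bellman equation.}
Both channels are strictly positive and have reset inputs. Every state leads to $s_*$ and can be reached from $s_*$. Writing a fair bit and locking it conveys positive information, so $C>0$. Both channels are therefore admissible.

A readout has probability $q$ under every row and leads to $\delta_{s_*}$. Add a constant to $h$ so that $h(\delta_{s_*})=C/q$. Then~\eqref{eq:bellman} becomes
\begin{equation}\label{eq:regen}
h(b)=\max_PF^\circ(b\otimes P),\qquad F^\circ(m)=I(m)+\sum_{y\text{ not a readout}}h(m_y),
\end{equation}
with the same maximizing actions. The right side is a contraction with factor $1-q$. So $h$ is unique and nonnegative, and it is the limit of the iterates started from $0$.

On the extended channel we need two bounds. For nonnegative vectors $b,b'$ and $\tau\geq0$,
\begin{align}
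h(b)\leq h(b+b')&\leq h(b)+q^{-1}\|b'\|_1\log(6k+6),\label{eq:lip}\\
h(b+\tau\delta_\bot)&\leq h(b)+q^{-1}\tau\log6.\label{eq:lipblank}
\end{align}
The lower bound holds because $h$ is concave, homogeneous and nonnegative. For the upper bounds, let $P_m$ be the normalized output law of $m$ (any row if $m=0$). Then
\begin{equation}\label{eq:Iupper}
I(m+m')\leq I(m)+\sum_{s,x}m'(s,x)D(Q(\cdot|x,s)\|P_m).
\end{equation}
Considering $Y'$, $\xi$ and $U$ in turn, the ratio of any two rows is at most $3\cdot2\cdot(k+1)$. The ratio of the row of $\bot$ to any row is at most $2\cdot\frac32\cdot2=6$. The outputs that are not readouts carry a fraction $1-q$ of the added mass, and they keep mass at $\bot$ at $\bot$. Both upper bounds follow by induction on the iterates of~\eqref{eq:regen}.

\emph{Reduction to a deterministic problem.}
Let $m$ be a distribution supported on the 49 original states, and put $\varphi(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$. On both channels,
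\begin{equation}
I(m)=\frac q4\sum_{l=0}^3\big(\EE_m[\varphi(\theta\psi_l)]-\varphi(\theta\EE_m[\psi_l])\big).
\end{equation}
We have $\varphi(u)=u^2/2+O(u^4)$ and $\varphi'(u)=u+O(u^3)$. Let $b'$ be the belief after a pause, and $\Var_m\psi=\EE_m|\psi|^2-|\EE_m\psi|^2$. Then
\begin{equation}\label{eq:quadratic}
F^\circ(m)=\frac{q\theta^2}{8}\big(\Var_m\psi+r(m)\big)+\beta h(b'),
\end{equation}
where $r$ has Lipschitz constant $O(\theta^2)$ in $\ell_1$ on the register channel. On the extended channel $r$ also contains the contribution of $\diamond$, which by~\eqref{eq:lip} adds $O(\eta\theta^{-2}\log k)$ to this constant. The number $\delta$ chosen below is absolute. We take $\theta$, and then $\eta$, so small that $r$ is $\delta$-Lipschitz.

A \emph{path} is a sequence $(s_t,x_t)_{t\geq0}$ that follows Table~\ref{t:g}. A \emph{plan} from $b$ is a probability law on paths with $s_0\sim b$. Let $m_t$ be the law of $(s_t,x_t)$, put $w_t=(1-\beta)\beta^{t-2}$, and define
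\begin{equation}
J=\sum_{t\geq0}w_t\big(\Var_{m_t}\psi+r(m_t)\big).
\end{equation}
Iterating~\eqref{eq:regen} and~\eqref{eq:quadratic} shows that $J$ is at most a fixed positive multiple of $h(b)$, with equality if every $m_t$ attains the maximum. Any initial sequence of maximizing actions therefore extends to a plan that maximizes $J$. Call a path \emph{good} if $x_0$ is a write, $x_1$ is lock and $x_2$ is not reset. It suffices to show that every optimal plan from a $\delta$-concentrated belief is supported on good paths.

\emph{Comparison of paths.}
Let $j$ be the common clock and $a_0$ the new bit of the likely state. Put $c_t=\EE_{m_t}[\psi]$, $c^*_0=c^*_1=0$, and $c^*_t=a_0e_j$ for $t\geq2$. Completing the square and using $\sum_{t\geq2}w_t=1$,
\begin{equation}\label{eq:square}
J=\EE[G]+1-\sum_tw_t|c_t-c^*_t|^2+\sum_tw_tr(m_t),\qquad
G=\sum_tw_t\big(|\psi(s_t)|^2-2\langle\psi(s_t),c^*_t\rangle\big).
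\end{equation}
A path that never locks has $G=0$. Every locked step contributes a positive amount, so a reset after locking only lowers $G$. Table~\ref{t:G} gives $G$ for a path whose initial state has new bit $a$ and which makes $n$ writes, locks, and never resets. Such a path is locked from time $n+1$ on, and the entries follow from~\eqref{eq:signal}. For $n=1$, the gain written is denoted by $\lambda'$.

\begin{table}[h]
\centering
\caption{The value $G$ of locking after $n$ writes}
\label{t:G}
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & $G$ & largest value if $a=a_0$ & largest value if $a=-a_0$\\
\hline
$0$ & $107/\beta-10aa_0$ & $<104.2$ & $<124.2$\\
\hline
$1$ & $107-2\lambda'aa_0$ & $105$ (at $\lambda'=1$) & $125$ (at $\lambda'=9$)\\
\hline
$2$ & $107\beta$ & $<103$ & $<103$\\
\hline
$3$ & $\leq117\beta^2$ & $<103$ & $<103$\\
\hline
$\geq4$ & $\leq125\beta^3$ & $<103$ & $<103$\\
\hline
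\end{tabular}
\end{table}

A path that begins with write, lock, reset has $G\leq125w_2<8$. Hence, from each initial state, every path that is not good falls short of the best path by at least $0.8$.

Consider the plan in which each initial state follows a best path, writing a fair bit. It maximizes $\EE[G]$. It has $c_0=c_1=0$, and $c_t=(P(a=a_0)-9P(a=-a_0))a_0e_j$ for $t\geq2$. So $|c_t-c^*_t|\leq10\delta$. Since $\sum_tw_t<2$, the last sum in $J$ in~\eqref{eq:square} differs by at most $4\delta$ between any two plans. Every optimal plan therefore satisfies
\begin{equation}\label{eq:close}
\sum_tw_t|c_t-c^*_t|^2\leq100\delta^2+4\delta .
\end{equation}

Suppose that an optimal plan gives positive mass to paths that are not good. Move a small mass $\tau$ from those paths to best paths with the same initial states. Then $\EE[G]$ rises by at least $0.8\tau$. Each $m_t$ changes by at most $2\tau$ in $\ell_1$, and each $c_t$ by at most $2\sqrt{107}\,\tau$. By~\eqref{eq:close} and the Cauchy--Schwarz inequality, the other terms of $J$ change by $O(\tau\sqrt\delta+\tau^2)$, with an absolute implied constant. If $\delta$ is a small enough absolute constant, then $J$ increases for small $\tau$. This contradicts optimality.

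\section{Proof of Lemma~\ref{lemma:rational}}
\label{proof:rational}

\emph{Maximizers are optimal at reachable beliefs.}
On either channel and under any policy, $\{B_t\}$ jumps to $\delta_{s_*}$ with probability at least $q$ at each step. It is therefore uniformly ergodic. Its stationary law is supported on the countable set of beliefs reachable from $\delta_{s_*}$, and gives each of them positive mass. The gap $C+h(b)-F_h(b\otimes P(\cdot|\cdot,b))$ is nonnegative, and its stationary mean is $C$ minus the stationary mean of $I$. So a policy is a maximizer if and only if it attains the maximum in~\eqref{eq:bellman} at every reachable belief.

It remains to show that, on the extended channel, every maximizer reaches every rational belief on the unlocked states.

\emph{The optimal action on $\Gamma$ is uniform.}
Let $b$ be supported on $\Gamma$. Write $b\otimes P=m+m'$, where $m'$ is the part that sends reset, of mass $\tau$. This part has the row of $\bot$ and moves to $\bot$ unless there is a readout. By~\eqref{eq:lipblank} and~\eqref{eq:Iupper},
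\begin{equation}
F^\circ(m+m')\leq F^\circ(m)+q^{-1}\tau\log6\leq F^\circ(m)+32\tau\log6.
\end{equation}
Let $m''$ have the same state marginal as $m'$ and a uniform input on $[k]$. Revealing which of the three cases produced $U$ adds at most $\log3$ nats, so $I(m'')\geq\tau(\frac13\log k-\log3)$. Since $I$ is superadditive and $h$ is monotone,
\begin{equation}
F^\circ(m+m'')\geq F^\circ(m)+\tau\big(\tfrac13\log k-\log3\big).
\end{equation}
By the choice of $k$, an optimal action has $\tau=0$.

The rows indexed by $\Gamma\times[k]$ are linearly independent, because the coordinate functions $\xi\mapsto\xi(s,x)$ are. So $I$, and with it $F^\circ$, is strictly concave on $\cP(\Gamma\times[k])$, and the optimal joint law with marginal $b$ is unique. Permuting $[k]$ only relabels the outputs $(U,\xi,f)$ and leaves $F^\circ$ unchanged. The optimal input is therefore uniform on $[k]$ in every state of positive mass.

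\emph{Reaching all rational beliefs.}
Fix a maximizer. By the first step and Lemma~\ref{lemma:wait}, two pauses followed by $\diamond$ lead from $\delta_{s_*}$ to $\delta_{\gamma_0}$. At every reachable belief on $\Gamma$ the input is uniform. If such a belief is proportional to a vector $v$, the output $(\text{pause},0,\xi,f)$ leads to the belief proportional to
\begin{equation}
v'(s')=\sum_{(s,x):\,f(s,x)=s'}v(s)\xi(s,x).
\end{equation}
We use two kinds of outputs.
\begin{itemize}
\item Take $\xi\equiv1$ and let $f(s,x)$ depend only on $s$. This relabels the states by an arbitrary map $\Gamma\to\cS$.
\item Fix distinct $s,\tilde s\in\Gamma$. Take $\xi=2$ on $\{s\}\times[k]$ and $\xi=1$ elsewhere. Let $f$ send half of the pairs in $\{s\}\times[k]$ to $\tilde s$, and every other pair to its own state. Up to the common factor $k$, this adds $v(s)$ to $v(\tilde s)$ and leaves the other coordinates unchanged.
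\end{itemize}
The subtractive Euclidean algorithm reduces any nonzero vector of nonnegative integers to a multiple of a unit vector. Running it backwards shows that every rational belief on $\Gamma$ is reachable. A final relabeling gives every rational belief on the 24 unlocked states.

\section{Proof of Theorem~\ref{thm:stall}}
\label{proof:stall}

Admissibility was checked in Appendix~\ref{proof:wait}. Ergodicity, and the fact that Bellman policies are maximizers, were shown in the first step of Appendix~\ref{proof:rational}.

\emph{The inequality $\tilde{C}_1^*>C$.}
Put $u=q\theta^2/8$. On the register channel, the divergence between the rows of $s$ and $s'$, in either order, is $u(|\psi(s)-\psi(s')|^2+O(\theta))$. The pair chain has the same law whichever row generates the outputs. So $\tilde{C}_1^*=\tilde{C}_1+O(u\theta)$. Also $C\leq u(107+O(\theta))$.

After each readout, let the two coordinates write opposite bits with equal gains twice, and then lock. Their signals are then nonzero and opposite for a fraction $\beta^3$ of the time. Thus $\tilde{C}_1\geq u(428\beta^3-O(\theta))$, and $428\beta^3>352$. This proves $\tilde{C}_1^*>C$ for small $\theta$.

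On the extended channel, the steps between a symbol $\diamond$ and the next readout form a fraction $O(\eta)$ of the time, and all divergences are at most $\log(6k+6)$. The same estimates therefore hold up to $O(\eta\log k)$.

\emph{A closed set of configurations.}
Call the system \emph{stalled} if some message has posterior at least $1-\delta$ and the messages are either all in unlocked states with a common clock, or all in $\bot$. In a stalled system all messages have the same row, so the posterior does not change in the next step.

We claim that the system then remains stalled, in the setting of either (a) or (b). If all messages are in $\bot$, they stay there or all move to $s_*$. Otherwise $\hat{B}$ is $\delta$-concentrated, and the policy attains the maximum in~\eqref{eq:bellman} at $\hat{B}$. In (a) this holds by definition. In (b) it holds by Lemma~\ref{lemma:rational}: the posterior $\Pi_t(i)$ is proportional to $\prod_{n\leq t}Q(Y_n|X^i_n,S^i_n)$, so $\hat{B}$ is rational.

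Every message has positive posterior, so Lemma~\ref{lemma:wait} shows that every message sends a write. After a pause or a readout, all messages are again unlocked with a common clock. After $\diamond$ they are all in $\bot$. This proves the claim. Hence the posterior of a stalled system is constant forever.

We shall also use the bound
\begin{equation}\label{eq:step}
1-\Pi^*_t\geq Q_{\min}(1-\Pi^*_{t-1}),
\end{equation}
which follows from Bayes' rule.

\emph{Part (a).}
Take $p^*=1-Q_{\min}\delta$. Let $\tau$ be the first time at which $\Pi^*_t\geq1-\delta$; then $\tau\geq1$ because $M\geq2$. If $\tau=\infty$ there is nothing to prove. Otherwise $Y_\tau$ is a readout, since a pause does not change the posterior. All messages are then in $s_*$, and the system is stalled. By~\eqref{eq:step}, $\sup_t\Pi^*_t=\Pi^*_\tau\leq p^*$.

\emph{Part (b).}
Choose $n$ with $(31/32)^n\leq\epsilon/2$, and take $p_\epsilon=1-Q_{\min}^{n+1}\delta\epsilon/2$. Let $\tau\geq1$ be the first time at which some message $i$ has posterior at least $1-\delta\epsilon/2$. If $\tau=\infty$, then $\sup_t\Pi^*_t\leq p_\epsilon$.

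Otherwise condition on $\cF_\tau$. The nonnegative martingale $1-\Pi_t(i)$, $t\geq\tau$, ever exceeds $\delta$ with probability at most $\epsilon/2$. The next $n$ outputs contain no readout with probability at most $\epsilon/2$. Outside these two events the system is stalled by time $\tau+n$. Applying~\eqref{eq:step} at most $n+1$ times, starting from time $\tau-1$, gives $\sup_t\Pi^*_t\leq p_\epsilon$.

\end{document}
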